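\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\LR}{\mathfrak{LR}}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\MEC}{\mathsf{MEC}}
\newcommand{\AMEC}{\mathsf{AMEC}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kre}{K\v ret\'insk\'y}

\title{A Short Proof for LTL-Constrained Steady-State Policy Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy for a finite Markov decision process (MDP) may have to meet three requirements at once: a probability bound for a formula of Linear Temporal Logic (LTL), bounds on steady-state frequencies, and a bound on the expected long-run average reward.
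\Kre\ (IJCAI 2021) characterized this problem by one linear programme on the product of the MDP with a limit-deterministic B\"uchi automaton, using the theory of multi-dimensional mean payoff.
We give a short direct proof of his theorem.
A policy yields a solution because finite-horizon action counts nearly solve the programme, and Farkas' lemma removes the error.
A solution yields a policy made of independent round trips.
Growing trips meet the specification exactly. Capped trips need only finite memory, with random updates, and incur an arbitrarily small error in frequencies and reward.
Besides textbook facts, we use only that the automaton gives correct probabilities on finite Markov chains, which is true of the automaton in the original theorem and is necessary.
We also repair a step of the original proof that fails for policies with unbounded memory.
\end{abstract}

\section{Introduction}

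\textbf{Markov decision processes} (MDP) describe an agent whose choices have random outcomes.
A policy makes these choices, and synthesis asks for a policy whose behaviour meets a given specification.
We consider finite MDP that run forever.

\paragraph{Infinite-horizon properties.}
An LTL formula restricts the order of events on a run.
A steady-state constraint restricts the share of time spent in a set of states.
A long-run average reward measures the gain per step.
\Kre~\cite{K21} combined the three and showed that one linear programme decides whether they can be met together.
Moreover, each of its solutions gives an exact policy, possibly with unbounded memory, as well as approximate policies with finite memory.

His proof, the only one we know for the full statement, is a reduction to multi-dimensional rewards.
It imports from \cite{CKK17} the extraction of a flow from a policy, the approximation of a flow by memoryless policies, the concatenation of ever better approximations into an exact policy, and the linking of the policies for different end components.
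Most of the work lies in these imported results.

\paragraph{Our contribution.}
We prove the theorem without them, in three short lemmas.
The one non-textbook input is that the automaton gives correct probabilities on finite Markov chains \cite{SEJK16}. The theorem is false without this property.
\begin{itemize}
\item \emph{From flows to policies.}
One construction gives both the exact and the finite-memory policies, and one application of the strong law of large numbers analyses both.
It needs no perturbed flows, no convergence rates and no phase lengths tuned to such rates.
\item \emph{From policies to flows.}
The expected action counts up to time $T$ serve as the transient flow, and the same counts divided by $T$ serve as the recurrent flow.
Farkas' lemma does the rest, with no auxiliary reachability problem.
\item \emph{From the MDP to the product.}
The original proof lifts an arbitrary policy to the product without loss of acceptance probability.
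Such a lift need not exist (Example~\ref{ex:lift}).
We show that approximate lifts to an auxiliary automaton suffice.
\end{itemize}

\subsection{Related Work}

\emph{Steady-state control} goes back to \cite{ABHH13} and was developed further in \cite{V19,ABAV20}.
The theorem and the programme studied here are from \cite{K21}; an implementation is described in \cite{BEKW24}.

\emph{Linear programmes for action frequencies} in multichain MDP are classical \cite{HK84}.
The form used here comes from \cite{BBCFK14,CKK17}, which build on multi-objective reachability \cite{EKVY08}.
Switching from transient to recurrent play at a random time is standard \cite{KV02,BBCFK14}, and we include its proof for completeness.
Mannor and Tsitsiklis \cite{MT05} realize every normalized recurrent flow of a weakly communicating MDP as a limit of empirical frequencies.
As we recall it, they alternate between steering to a randomly drawn state and ever longer stationary play, and we do not claim this idea.
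We close each such period into a round trip from a fixed state, which gives independence, B\"uchi acceptance and the finite-memory case together.
It is also classical that finite-horizon frequencies are nearly stationary; see \cite{BGS18} for related limit arguments in deterministic control.

\emph{Limit-deterministic automata} for MDP were studied in \cite{CY95,HLSTZ15,SEJK16}.
Our auxiliary automaton borrows from this work the initial subset construction and the idea of waiting before the jump.
Our assumption on the automaton is the good-for-MDPs property of \cite{HPSSTW20}, restricted to Markov chains.

\section{Preliminaries}

\subsection{Basic Definitions}

We write $\|\cdot\|$ for the $\ell_1$-norm and $\mathbf 1_a$ for the unit vector with coordinate $a$.

\paragraph{Markov decision processes.}
An MDP $\G=(S,A,\Act,P,\hat s,\nu)$ has finite sets $S$ of states and $A$ of actions.
The non-empty sets $\Act(s)$ of enabled actions partition $A$, and action $a$ leads to state $s$ with probability $P(a,s)$.
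The initial state is $\hat s$, and $\nu:S\to2^{Ap}$ labels states with atomic propositions.
We regard a finite Markov chain as an MDP with one action per state.

\paragraph{Policies.}
A policy $\sigma$ assigns to each finite history a distribution on the enabled actions.
It determines the law $\pr^\sigma$ of the run $S_1A_1S_2A_2\cdots$.
The \emph{frequency vector} at time $T$ is
\[ \Phi_T=\frac1T\sum_{t=1}^T\mathbf 1_{A_t}. \]
Policies may be described with private random memory, since conditioning on the history gives an ordinary policy with the same law of runs.
A \emph{finite-memory} policy has a finite set $M$ of memory elements, one of them initial.
It draws the action and the next memory element from a distribution that depends only on the current pair in $S\times M$.
This is an instance of the stochastic-update policies of \cite[Appendix~A]{K21}.

\paragraph{End components.}
An \emph{end component} is a non-empty set of states together with a non-empty set of enabled actions at each of them, such that these actions never leave the set and make it strongly connected.
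The maximal ones (MECs) are pairwise disjoint and form the set $\MEC$.

\paragraph{Textbook facts.}
Besides Fatou's lemma and bounded convergence, the proof uses the following.
\begin{description}
\item[End-component theorem \cite{BK08}.]
Under every policy, the states and actions that occur infinitely often form an end component almost surely.
\item[Farkas' lemma \cite{Sch86}.]
If a finite system $Dz\le b$ has no solution, then some $w\ge0$ satisfies $w^\top D=0$ and $w^\top b<0$.
The same $w$ refutes all small perturbations of $b$.
Hence a finite system of non-strict linear constraints that is solvable up to every positive error is solvable.
\item[Kolmogorov's strong law \cite{Shi96}.]
If $X_k$ are independent, $0<N_k\uparrow\infty$ and $\sum_k\mathrm{Var}(X_k)/N_k^2<\infty$, then $N_k^{-1}\sum_{i\le k}(X_i-\E X_i)\to0$ almost surely.
\item[L\'evy's zero--one law \cite{Shi96}.]
If $H_T$ is the history $S_1A_1\cdots S_T$ and $E$ is a measurable set of runs, then $\pr[E\mid H_T]$ tends almost surely to the indicator of $E$.
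\end{description}

\subsection{Specifications}

\paragraph{LTL and automata.}
An LTL formula $\varphi$ matters to us only through its language over $2^{Ap}$.
A run satisfies $\varphi$ if $\nu(S_1)\nu(S_2)\cdots$ is in this language.
A B\"uchi automaton $\B=(2^{Ap},Q,\Delta,q_0,F)$ accepts a word if one of its runs on the word visits $F$ infinitely often.
It is \emph{limit-deterministic} (an LDBA) if there is a set $Q_D$ with $F\subseteq Q_D\subseteq Q$ such that each state of $Q_D$ has exactly one successor per letter, again in $Q_D$.
As in \cite{K21}, every state has at least one successor per letter.
An LDBA \emph{for} $\varphi$ is one with the language of $\varphi$.

The \emph{product} $\G\times\B$ is the MDP with states $(s,q)$, labelled by $\nu(s)$, and initial state $(\hat s,q_0)$.
In $(s,q)$ it has an action $a_{q\to q'}$ for each $a\in\Act(s)$ and $q'\in\Delta(q,\nu(s))$, leading to $(s',q')$ with probability $P(a,s')$.
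A state $(s,q)$ is accepting if $q\in F$, and a run \emph{accepts} if it visits accepting states infinitely often.
The MECs containing an accepting state form the set $\AMEC$.
For a vector $x$ indexed by product actions, let
\[ \bar x_a=\sum_{q,q'}x_{a_{q\to q'}}\qquad(a\in A). \]

Let $\B$ be an LDBA for $\varphi$.
A policy on $\G\times\B$ \emph{projects} to a policy on $\G$ that keeps the automaton state in its memory.
Projection preserves finiteness of memory, and the projected policy satisfies $\varphi$ with at least the probability of acceptance.
A \emph{lift} of a policy $\sigma$ on $\G$ is a policy on the product under which the $\G$-component of the run has law $\pr^\sigma$.

We call $\B$ \emph{good for Markov chains} if, for every finite Markov chain $\mathcal M$, some policy on $\mathcal M\times\B$ accepts with the probability that $\mathcal M$ satisfies $\varphi$.
The automaton $\mathcal{LDBA}(\varphi)$ used in \cite{K21} has this property.
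Indeed, by \cite[Theorem~3]{SEJK16}, in the form recorded in \cite[Section~2.2]{K21}, the maximal probability of $\varphi$ in a finite MDP equals the maximal probability of reaching an accepting MEC in its product with $\mathcal{LDBA}(\varphi)$.
Uniformly random play within such a MEC then accepts almost surely.

\paragraph{Steady-state constraints.}
A \emph{steady-state specification} $\mathcal S$ is a finite set of triples $(p,\ell,u)\in Ap\times[0,1]^2$.
A policy meets $(p,\ell,u)$ if all accumulation points of $\frac1T\sum_{t=1}^T\pr[p\in\nu(S_t)]$ lie in $[\ell,u]$.

\paragraph{Long-run average reward.}
For $r:A\to\mathbb Q$, put $\mathrm{lr}_{\inf}(r)=\liminf_{T}\,r\cdot\Phi_T$.
A product action $a_{q\to q'}$ has reward $r(a)$.

\section{Problem Statement and Examples}

A \emph{long-run specification} is a tuple $\LR=((\varphi,\theta),\mathcal S,(r,R))$ with $\theta\in[0,1]$ and $R\in\mathbb R$.

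\medskip\noindent
\fbox{\parbox{0.97\linewidth}{
A policy $\sigma$ on $\G$ \textbf{satisfies} $\LR$ if
\[
\pr^\sigma[\varphi]\ge\theta,\qquad
\sigma\text{ meets all constraints of }\mathcal S,\qquad
\E^\sigma[\mathrm{lr}_{\inf}(r)]\ge R .
\]
It \textbf{$\delta$-satisfies} $\LR$ if this holds with each $[\ell,u]$ replaced by $[\ell-\delta,u+\delta]$ and $R$ by $R-\delta$. The threshold $\theta$ is not relaxed.
}}
\medskip

The task is to decide whether $\LR$ can be satisfied and, if so, to construct a satisfying policy and finite-memory $\delta$-satisfying policies.
The first example shows how our policies work. The second shows why the passage to the product needs care.

\begin{example}\label{ex:trip}
Take two states $s,t$, each with a self-loop of reward $1$ and a move to the other state of reward $0$.
We require that both states recur almost surely, that each has frequency $1/2$, and that the average reward is $1$.
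The loops must then have frequency $1/2$ each, but a policy that only loops never changes state.
Instead, in round $k$, choose a state by a fair coin, go there, loop $k$ times, and return to $s$.
Travel takes a vanishing share of the time, and all requirements are met.
Capping the number of loops at $n$ gives finite memory and an error of $O(1/n)$.
\hfill$\triangle$
\end{example}

\begin{example}\label{ex:lift}
Take states \emph{heads} and \emph{tails}, labelled $p$, and an unlabelled state \emph{out}.
In each state one can toss a fair coin, moving to heads or tails, or move to out.
Let $\sigma$ toss in blocks of lengths $1,2,3,\dots$ and move to out once after each block consisting only of heads.
By Borel--Cantelli, $\sigma$ almost surely satisfies $\mathbf{FG}p$ (``eventually always $p$'').

Yet no lift of $\sigma$ accepts almost surely, whichever LDBA for $\mathbf{FG}p$ is used.
Otherwise the lift enters $Q_D$ after some history of positive probability, and from then on the remaining tosses determine the run.
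The toss sequences that make it accept form a $G_\delta$ set of measure one, which is therefore dense.
Those causing infinitely many visits to out also form a dense $G_\delta$ set.
By Baire's theorem the two sets meet, so the automaton accepts a word violating $\mathbf{FG}p$.
\hfill$\triangle$
\end{example}

Thus the lift asserted at the start of \cite[Appendix~B]{K21} need not exist for a policy with unbounded memory.
The theorem is nevertheless true as stated.

\section{LTL-Constrained Steady-State Policy Synthesis}

We recall the programme of \cite{K21}.
In it, $s$ and $a$ range over the states and actions of the product, and the variables $x_a,y_a,y_s$ are non-negative.
For $z\in\{x,y\}$ and a MEC $C$, abbreviate
\[
\inn_s(z)=\sum_a z_aP(a,s),\quad
\out_s(z)=\sum_{a\in\Act(s)}z_a,\quad
x(C)=\sum_{a\in C}x_a,\quad
y(C)=\sum_{s\in C}y_s .
\]
The \emph{policy-flow constraints} are
\begin{align}
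\mathbf 1_{\hat s}(s)+\inn_s(y)&=\out_s(y)+y_s&&\text{for all }s,\label{c1}\\
\textstyle\sum_{C\in\MEC}y(C)&=1,\label{c2}\\
y(C)&=x(C)&&\text{for all }C\in\MEC,\label{c3}\\
\inn_s(x)&=\out_s(x)&&\text{for all }s,\label{c4}
\end{align}
where $\hat s$ now denotes the initial state of the product. The \emph{specification constraints} are
\begin{align}
&\textstyle\sum_{a\notin\bigcup\AMEC}x_a\le1-\theta,\label{c5}\\
&\textstyle\ell\le\sum_{s:\,p\in\nu(s)}\out_s(x)\le u&&\text{for all }(p,\ell,u)\in\mathcal S,\label{c6}\\
&r\cdot x\ge R.\label{c7}
\end{align}
Here $x$ stands for long-run frequencies, $y_a$ for the expected number of uses of $a$ before recurrent play begins, and $y_s$ for the probability that it begins in $s$.
Constraints \eqref{c6} and \eqref{c7} depend on $x$ only through $\bar x$.

The three lemmas below hold for every MDP $\G$ and every LDBA $\B$ for $\varphi$.
They are proved in Appendix~\ref{app}.

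\begin{lemma}[Flows to policies]\label{lem:play}
Let $(x,y)$ solve \eqref{c1}--\eqref{c5} on $\G\times\B$, and let $\eps\ge0$.
One can construct a policy on $\G\times\B$, with finite memory if $\eps>0$, that accepts with probability at least $\theta$ and under which $\Phi_T$ converges almost surely to a random vector $\Phi$ with $\|\E\Phi-x\|\le\eps$.
\end{lemma}

\begin{lemma}[Policies to flows]\label{lem:flow}
Let $f\in\mathbb R^A$.
Suppose that for every $\eps>0$ some policy on $\G\times\B$ accepts with probability at least $\theta-\eps$ and has $\|\overline{\E\Phi_T}-f\|\le\eps$ for infinitely many $T$.
Then \eqref{c1}--\eqref{c5} have a solution on $\G\times\B$ with $\bar x=f$.
\end{lemma}

\begin{lemma}[Late jumps]\label{lem:lift}
There is an LDBA $\B'$ for $\varphi$ such that, for every $\eps>0$, every policy $\sigma$ on $\G$ has a lift to $\G\times\B'$ that accepts with probability at least $\pr^\sigma[\varphi]-\eps$.
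\end{lemma}

\begin{theorem}[{\cite[Theorem~1]{K21}}]\label{thm}
Let $\G$ be a finite MDP and $\LR$ a long-run specification with formula $\varphi$.
Let $\B$ be $\mathcal{LDBA}(\varphi)$, or any other LDBA for $\varphi$ that is good for Markov chains.
Let $L$ be the system \eqref{c1}--\eqref{c7} on $\G\times\B$.
\begin{enumerate}
\item Every policy $\sigma$ satisfying $\LR$ induces a solution to $L$.
More precisely, each accumulation point of $(\E^\sigma\Phi_T)_T$ equals $\bar x$ for some solution $(x,y)$.
\item From every solution to $L$ one can effectively construct a policy satisfying $\LR$, possibly with unbounded memory, and for every $\delta>0$ a finite-memory policy that $\delta$-satisfies $\LR$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1.)
The distributions $\E^\sigma\Phi_T$ have an accumulation point; let $f$ be any one.
It obeys the steady-state bounds by their definition, and Fatou's lemma gives
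\[ r\cdot f\ \ge\ \liminf_T\, r\cdot\E^\sigma\Phi_T\ \ge\ \E^\sigma[\mathrm{lr}_{\inf}(r)]\ \ge\ R. \]
So it suffices to solve \eqref{c1}--\eqref{c5} on $\G\times\B$ with $\bar x=f$.

Lemmas~\ref{lem:lift} and~\ref{lem:flow} give such a solution on $\G\times\B'$.
Apply Lemma~\ref{lem:play} to it and project.
For every $\eps>0$, we obtain a \emph{finite-memory} policy $\tau$ on $\G$ with $\pr^\tau[\varphi]\ge\theta$ and $\|\E^\tau\Phi_T-f\|\le\eps$ for all large $T$.

Under $\tau$, the pairs of state and memory element form a finite Markov chain $\mathcal M$.
As $\B$ is good for Markov chains, some policy on $\mathcal M\times\B$ accepts with probability $\pr^\tau[\varphi]$.
Let $\tau$ choose the actions and memory updates, and let this policy choose the transitions of $\B$.
The result is a lift of $\tau$ to $\G\times\B$ that accepts with probability at least $\theta$.
Lemma~\ref{lem:flow}, now applied to $\G\times\B$, gives the required solution.

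(2.)
Apply Lemma~\ref{lem:play} and project the policy to $\G$.
It satisfies $\varphi$ with probability at least $\theta$.
By bounded convergence, its steady-state frequencies and its expected average reward are the linear forms in \eqref{c6} and \eqref{c7}, evaluated at $\E\Phi$ in place of $x$.
Take $\eps=0$ for satisfaction and $\eps=\delta/\max\{1,\max_a|r(a)|\}$ for $\delta$-satisfaction.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm}, if $\LR$ is satisfiable, then a solution to $L$ maximizing $r\cdot x$ yields a policy of maximal expected reward among those satisfying $\LR$.
\end{corollary}

\begin{proof}
The programme is feasible by Part~1 and bounded because $\|x\|=1$ (see Appendix~\ref{app:play}).
Part~2 attains its optimum.
Part~1, with $R$ raised to the reward of any satisfying policy, shows that no such policy does better.
\end{proof}

\section{Complexity}

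The automaton $\B'$ occurs only in the proof.
The programme is unchanged, so for rational data it is still solved in time polynomial in the sizes of $\G$, $\B$ and the numerical constraints.
Our policies use only uniform choices and ratios of sums of entries of the solution.
The cap on the length of stationary play has a number of bits polynomial in the size of the product and $\log(1/\eps)$, although its value may be exponential.

The proof in \cite{K21} gives more economical policies than its theorem asks for: the exact one depends only on the state and the time once it settles in a MEC, and the approximate one has two memory elements on the product.
Our exact policy keeps two counters and a target state.
The two-element bound can be recovered by the known perturbation argument \cite{BBCFK14,CKK17}.
In the notation of Appendix~\ref{app:play}, let $z$ be the stationary distribution of actions under uniform play in $C$, and let $0<\eps\le1$.
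Then $(1-\frac\eps2)\xi+\frac\eps2z$ satisfies \eqref{c4}, is positive on $C$, and is within $\eps$ of $\xi$.
Playing in proportion to it is memoryless and irreducible on $C$, and has these frequencies by the ergodic theorem.
It can therefore replace the round trips when $\eps>0$.

\section{Discussion}

The proof shows which assumptions the theorem needs.
\begin{itemize}
\item \emph{The assumption on the automaton is necessary.}
Suppose Part~1 holds for $\B$ on all MDP.
Apply it to a Markov chain, with $\theta$ the probability of $\varphi$ and no further constraints.
Lemma~\ref{lem:play} then shows that $\B$ is good for Markov chains.
\item \emph{It can be met without \cite{SEJK16}.}
Starting from any LDBA for $\varphi$, the automaton $\B'$ satisfies Part~1 by Lemmas~\ref{lem:lift} and~\ref{lem:flow} alone.
The detour through finite-memory policies only transfers the result to the prescribed, possibly much smaller, automaton.
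\item \emph{The syntax of LTL and the number of rewards play no role.}
The same proof covers any $\omega$-regular property given by an LDBA that is good for Markov chains, and lower bounds on any finite number of expected average rewards.
\end{itemize}

\appendix

\section{Proofs of the Lemmas}\label{app}

In the first two proofs, states and actions are those of the product.

\subsection{Proof of Lemma~\ref{lem:play}}\label{app:play}

\paragraph{Reaching the MECs.}
Put $Y_s=\out_s(y)+y_s$.
In state $s$, the policy \emph{switches} with probability $y_s/Y_s$ and plays $a\in\Act(s)$ with probability $y_a/Y_s$; if $Y_s=0$, it switches.
Let $K$ be the substochastic matrix of the moves made before switching.
Equation~\eqref{c1} reads $Y=\mathbf 1_{\hat s}+YK$, and iterating gives $Y\ge\sum_{t\ge0}\mathbf 1_{\hat s}K^t$.
So the expected number of visits to $s$ up to the switch is at most $Y_s$.
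Hence the policy switches almost surely, and does so in $s$ with probability at most $y_s$.
Summing \eqref{c1} over $s$ gives $\sum_sy_s=1$, so all these bounds are equalities.
By \eqref{c2} and \eqref{c3}, the switch occurs almost surely in a MEC, and in $C$ with probability $x(C)$.

By \eqref{c4}, the weights $\sum_{a\in\Act(s)}x_aP(a,s')$ on the edges $(s,s')$ form a circulation, so each edge of positive weight lies on a cycle of such edges.
Thus every action with $x_a>0$ lies in an end component, and $x$ vanishes outside the MECs.
In particular, $\|x\|=\sum_Cx(C)=1$.
Since the actions of a MEC do not leave it, the restriction of $x$ to each MEC also satisfies \eqref{c4}.

\paragraph{Round trips.}
Condition on switching in $C$.
Let $\xi$ be the restriction of $x$ to $C$, divided by $x(C)$.
Fix a state $c\in C$, chosen accepting if $C\in\AMEC$.
To \emph{walk} to a state means to choose uniformly among the enabled actions of $C$ until the run is in that state.
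Let $m$ be the number of states, and let $\lambda$ be the least positive transition probability divided by the number of actions.
From anywhere in $C$, a walk ends within $m$ steps with probability at least $\lambda^m$.
Its length therefore has a geometric tail and mean at most $h=m\lambda^{-m}$.

Put $n=\lceil4h/\eps\rceil$ if $\eps>0$ and $n=\infty$ if $\eps=0$, and let $n_k=\min\{k,n\}$.
The policy walks to $c$ and then plays rounds $k=1,2,\dots$ as follows:
\begin{enumerate}
\item[(a)] draw a state $s$ with probability $\out_s(\xi)$ and walk to it;
\item[(b)] for $n_k$ steps, play $a\in\Act(s')$ in the current state $s'$ with probability $\xi_a/\out_{s'}(\xi)$;
\item[(c)] walk back to $c$.
\end{enumerate}
For finite $n$ the memory is finite: it holds the phase, the target, $n_k$ and a counter up to $n_k$.
Every round visits $c$, so by \eqref{c5} the policy accepts with probability at least $\sum_{C\in\AMEC}x(C)\ge\theta$.

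\paragraph{Frequencies.}
By \eqref{c4}, each step of (b) preserves the state distribution $\out(\xi)$.
So (b) never meets a zero denominator, each of its actions has distribution $\xi$, and the walk (c) has the same law in all rounds.
Let $X_k$ be the vector of action counts of round $k$.
The $X_k$ are independent, since each round starts afresh in $c$, and
\[
\E X_k=n_k\xi+d,\qquad \E\|X_k\|^2=O(n_k^2).
\]
Here $d\ge0$ is the expected count vector of the two walks. It does not depend on $k$, and $\|d\|\le2h$.

Put $N_k=n_1+\dots+n_k$.
Then $n_k/N_k\le2/k$ and $k/N_k\to1/n$, where $1/\infty=0$.
Kolmogorov's strong law, applied to each coordinate, gives
\[
\frac{X_1+\dots+X_k}{N_k}\ \longrightarrow\ v:=\xi+\frac dn\qquad\text{almost surely.}
\]
Discard the finitely many steps before round $1$.
At any time in round $k$, the vector of action counts lies between $X_1+\dots+X_{k-1}$ and $X_1+\dots+X_k$.
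As $N_{k-1}/N_k\to1$, this vector divided by $N_k$ also tends to $v$.
Normalizing, we get $\Phi_T\to v/\|v\|$ almost surely, and
\[
\Bigl\|\frac v{\|v\|}-\xi\Bigr\|\ \le\ (\|v\|-1)+\|v-\xi\|\ =\ \frac{2\|d\|}n\ \le\ \eps .
\]
Averaging over $C$ with the weights $x(C)$ yields $\|\E\Phi-x\|\le\eps$.
\qed

\subsection{Proof of Lemma~\ref{lem:flow}}

Fix $\eps>0$ and a policy as in the hypothesis.
Let $p_C$ be the probability that the run eventually uses only states and actions of the MEC $C$.
By the end-component theorem, $\sum_Cp_C=1$ and $\sum_{C\in\AMEC}p_C\ge\theta-\eps$.
Since MECs are disjoint, bounded convergence shows that $\pr[S_t\in C]$ and $\pr[A_t\in C]$ both tend to $p_C$.
For a horizon $T$, put
\[
y_a=\sum_{t=1}^T\pr[A_t=a],\qquad y_s=\pr[S_{T+1}=s],\qquad x_a=\frac{y_a}T .
\]
Equation~\eqref{c1} holds exactly, as both sides equal $\sum_{t=1}^{T+1}\pr[S_t=s]$.
Dividing it by $T$ gives \eqref{c4} up to an error of $1/T$.
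As $T\to\infty$, both $y(C)$ and $x(C)$ tend to $p_C$.
So the errors in \eqref{c2} and \eqref{c3} vanish, and the left side of \eqref{c5} tends to a value at most $1-\theta+\eps$.
Finally, $x=\E\Phi_T$, so $\|\bar x-f\|\le\eps$ for infinitely many $T$.

For a suitable $T$, these non-negative values satisfy \eqref{c1}--\eqref{c5} and $\bar x=f$ up to an error of $2\eps$.
The system does not depend on $\eps$, so Farkas' lemma gives an exact solution.
\qed

\subsection{Proof of Lemma~\ref{lem:lift}}

Let $\B'$ have the states $2^Q\uplus Q_D$, the initial state $\{q_0\}$ and the accepting set $F$.
On $Q_D$ it behaves as $\B$.
From a set $U$ and on a letter $\alpha$, it may move to the set $\Delta(U,\alpha)$ or \emph{jump} to any state of $\Delta(U,\alpha)\cap Q_D$.
Both $\B$ and $\B'$ accept a word exactly when some non-empty prefix can lead $\B$ to a state of $Q_D$ from which the rest is accepted.
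So $\B'$ is an LDBA for $\varphi$.

Fix $\sigma$, and let $U_t$ be the set of states that $\B$ can reach on $\nu(S_1)\cdots\nu(S_t)$.
For $t\ge1$ and $q\in Q_D$, let $E_{t,q}$ be the event that $q\in U_t$ and $\nu(S_{t+1})\nu(S_{t+2})\cdots$ is accepted from $q$.
The union of these countably many events is the event that $\varphi$ holds.

Consider the lift of $\sigma$ that follows the sets $U_t$ until step $T$ and then, knowing the history $H_T$, jumps to a state $q\in U_T\cap Q_D$ maximizing $\pr^\sigma[E_{T,q}\mid H_T]$.
Call this maximum $Z_T$; if there is no such state, the lift never jumps and $Z_T=0$.
The lift accepts with probability $\E^\sigma Z_T$.

Let $t\le T$ and $q\in U_t\cap Q_D$.
Reading $\nu(S_{t+1})\cdots\nu(S_T)$ takes $q$ to a unique state $q'\in U_T\cap Q_D$, and given $H_T$ the events $E_{t,q}$ and $E_{T,q'}$ coincide.
Hence
\[ Z_T\ge\pr^\sigma[E_{t,q}\mid H_T]\qquad\text{for all }t\le T\text{ and }q\in Q_D, \]
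the right side being $0$ when $q\notin U_t$.
By L\'evy's law, $Z_T\to1$ almost surely on each $E_{t,q}$, and thus on their union.
Fatou's lemma gives $\liminf_T\E^\sigma Z_T\ge\pr^\sigma[\varphi]$, so any sufficiently large $T$ will do.
\qed

\end{document}
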